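# Asymptotically optimal accuracy of sampled data-driven sliding mode control with an unknown input gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how closely a sampled integral sliding mode controller can make an unknown square linear plant follow a reference model, when the input gain $CB$ is only known to be invertible. The loop has $m$ inputs and stable sliding dynamics, and its output is sampled exactly with period $\tau$. The matched perturbation is bounded by $D$ and the sliding mode input by $U>D$. The designer may first run $N$ experiments of the kind proposed by Riva, Incremona, Formentin and Ferrara, with disturbance-to-input ratio $\alpha\in(0,1)$. For deterministic designs, subexponential $N$ and sufficiently fast sampling, the least worst-case peak error, relative to $\|CB\|$, is

$$(1+o(1))\,\Gamma\,\tau\,\big[m-(1-\alpha^2)\min\{N,m\}\big]\qquad\text{as } m\to\infty .$$

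Here $\Gamma=D$ if $U\ge\sqrt2D$, and $\Gamma=U^2/(2\sqrt{U^2-D^2})$ otherwise. The value is attained by a unit vector law with a rank-one update, which needs no bound on $CB$ or its inverse. With no data, $U\ge\sqrt2D$ and fast sampling, the optimum lies between $mD\tau$ and $15mD\tau$ for every $m$.

*Key words:* Data-based control design; Integral sliding mode control; Sampled-data control; Unknown control direction; Performance limits.

## 1 Introduction

An ideal sliding mode removes matched disturbances exactly. A digital controller leaves an error proportional to the sampling period, and the constant of proportionality decides how fast the hardware must run. When the model is replaced by data, this constant also measures what the missing model costs and what the data are worth.

Riva, Incremona, Formentin and Ferrara [1] recently gave a data-driven version of integral sliding mode control (ISMC) [2]. Their sliding variable $\sigma$ is the difference between the outputs of the reference model and of the plant. Their law $u_1=\rho K\sigma/\|\sigma\|$ requires $CBK$ to be positive definite, and they compute $K$ by Petersen's lemma [3] from disturbed measurements of the initial output slope. Their analysis is in continuous time. We ask what accuracy any deterministic sampled design can guarantee from such experiments.

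### 1.1 From a known input gain to an arbitrary invertible one

For a known gain, the accuracy of sampled sliding modes is a classical subject [4, 5]. Explicit lower bounds over all deterministic causal controllers are also available, for instance for the double integrator [6]. Unknown control directions have been handled by special switching functions [7] and by searching through a finite family of gains [8, 9].

Adaptive control offers worst-case bounds in related models. Ho and Doyle [10] need no parameter bounds, but assume known actuation. Exact minimax values have been found for a scalar plant with an unknown pole [11] and for an input matrix known up to sign [12]. Peregudin and Dinh [13] compare short and long experiments by the noise they tolerate in a stabilization certificate.

For a fully unknown invertible input matrix, the closest work known to us is that of Chen, Ghai, Hazan and Megretski [14]. They assume bounds on the singular values and use large probing inputs. Probing along coordinate axes tolerates a relative misspecification of order $m^{-1/2}$, while their dimension-free variant uses exponentially many probes. Their model has a general unknown discrete-time drift and an $\ell_2$ criterion, so it is not a special case of ours. We are not aware of an earlier peak-error bound that is polynomial in $m$ for all invertible gains at a fixed ratio $U/D$.

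### 1.2 Main contributions of the paper

The main result, Theorem 9, is the formula in the abstract. It concerns deterministic designs, exact samples and fast sampling, with $U/D$ and $\alpha$ fixed and $m\to\infty$. In this regime it has three consequences.

1. Without data, and with $U\ge\sqrt2D$, ignorance of $CB$ multiplies the optimal error by $(1+o(1))m$. The conditioning of $CB$ plays no role.
2. Input authority beyond $\sqrt2D$ does not change the leading term. Below this level, the leading constant increases and diverges as $U\downarrow D$.
3. Each of the first $m$ experiments removes $1-\alpha^2$ from the effective dimension. Further experiments, even adaptive ones, do not change the leading term while their number is subexponential.

Several ingredients have earlier origins. Saturating the discrete equivalent control is standard [5]. The update is related to Broyden's [15], and the comparison of a trace with a squared norm follows the perceptron argument [16]. The lower bounds use resisting oracles [17], and the separate treatment of recurring directions is borrowed from online principal component analysis [18]. The weighting of the update, the potential that gives the sharp constant, and the matching construction are, to our knowledge, new.

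### 1.3 Outline of the paper

Section 2 states the problem. Section 3 presents the control law and its error bounds, and Section 4 proves the matching lower bounds. Section 5 discusses the assumptions, and Section 6 concludes.

## 2 Problem Formulation

### 2.1 Notation

A prime denotes transposition, and $e_i$ is the $i$th coordinate vector. We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the semidefinite order. Scalar functions act on symmetric matrices through their eigenvalues. Finally, $a_+=\max\{a,0\}$.

### 2.2 Perturbed dynamics

As in [1], consider

$$\dot x=Ax+B(u+d),\qquad y=Cx,\qquad u,y\in\mathbb R^m,$$

with $(A,B,C)$ unknown. The reference model maps $r$ to $y_{\rm o}$. An unknown ideal input $u_0$ produces this output in the unperturbed plant:

$$\dot x_{\rm o}=Ax_{\rm o}+Bu_0,\qquad y_{\rm o}=Cx_{\rm o},\qquad x_{\rm o}(0)=x(0).$$

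The applied input is $u=\hat R_0(r-y)+u_1$. Here $\hat R_0$ is a given proper linear controller, possibly zero, and $u_1$ is to be designed. The sliding variable is $\sigma=y_{\rm o}-y$ [1, Lemma 1]. The residual disturbance in ideal sliding motion is $d_0=\hat R_0(r-y_{\rm o})-u_0$. We assume the following.

- $\mathcal A_1$: $\|d(t)+d_0(t)\|\le D$ for all $t$, with $D>0$ known.
- $\mathcal A_2$: $G:=CB$ is invertible.

**Lemma 1.** *Under $\mathcal A_2$, the signal $w=-G^{-1}\sigma$ satisfies*

$$\dot w=u_1+d+d_0+\mathcal Lw,\qquad w(0)=0, \tag{1}$$

*where $\mathcal L$ is a proper linear system, initially at rest. Its poles are among the invariant zeros of the plant and the poles of $\hat R_0$.*

*Proof.* We have $w=G^{-1}C(x-x_{\rm o})$ and $u-u_0=u_1+d_0-\hat R_0Gw$. The vector $z=x-x_{\rm o}-Bw$ lies in $\ker C$, starts at zero, and obeys

$$\dot z=(I-BG^{-1}C)A(z+Bw).$$

On $\ker C$ these are the zero dynamics, driven by $w$. Differentiating $w$ gives (1), with $\mathcal Lw=G^{-1}CA(z+Bw)-\hat R_0Gw$. ∎

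Our last assumption holds for some finite $L$ whenever the poles in sliding motion, listed in [1, Theorem 6], have negative real parts.

- $\mathcal A_3$: the peak-to-peak gain of $\mathcal L$ is at most $L$.

### 2.3 Experiments and problem statement

Following [1, Sec. 4.2], an experiment applies an input $u^{[i]}$ to the plant at rest and returns

$$\dot y^{[i]}=G(u^{[i]}+d^{[i]}),\qquad \|d^{[i]}\|\le\bar d. \tag{2}$$

We require $\|u^{[i]}\|\le V$, and assume that $\alpha:=\bar d/V\in(0,1)$.

A *design* is a deterministic rule with two stages. First it performs at most $N$ experiments, each of which may depend on the earlier outcomes. Then it chooses $u_1$ on each interval $[k\tau,(k+1)\tau)$, subject to $\|u_1(t)\|\le U$. This choice may use the data, the reference and the exact samples $\sigma(0),\dots,\sigma(k\tau)$. Memory, computation and the shape of the hold are unrestricted.

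> **Problem 1.** For $U>D$, determine
> $$\mathcal E=\inf_{\text{designs}}\ \sup\ \sup_{t\ge0}\frac{\|y(t)-y_{\rm o}(t)\|}{\|G\|}.$$
> The middle supremum is over all loops and signals satisfying $\mathcal A_1$–$\mathcal A_3$, and all outcomes allowed by (2).

The answer will involve

$$m_N=m-(1-\alpha^2)\min\{N,m\},\qquad
\Gamma=\begin{cases}D, & U\ge\sqrt2D,\\[2pt] \dfrac{U^2}{2\sqrt{U^2-D^2}}, & D<U<\sqrt2D.\end{cases} \tag{3}$$

Note that $\alpha^2m\le m_N\le m$.

*Remark 1 (Known gain).* If $G$ is known and $L=0$, the optimum is $D\tau$ for every $U\ge D$. The input $u_1=G^{-1}\sigma(k\tau)/\tau$ keeps $\|w\|\le D\tau$. Conversely, one of two opposite constant disturbances along the top right singular vector of $G$ causes at least this relative error at time $\tau$. ▽

## 3 The Proposed Sampled ISMC

### 3.1 Control law

For $i\le\min\{N,m\}$, perform the experiment $u^{[i]}=Ve_i$, and let $\dot y^{[i]}/V$ be the $i$th column of $\hat G_0$. Set the other columns to zero. In particular, $\hat G_0=0$ when there are no data.

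**Algorithm 1.** Fix $\rho\in(0,U]$ and $\kappa\in(0,1)$. At time $k\tau$, let $s_k=\sigma(k\tau)/(\rho\tau)$. Apply $u_1=\rho v_k$ until the next sample, where $v_k$ is chosen as follows.

- **(R) Reset.** If $\hat G_kv=s_k$ for some $v$ with $\|v\|\le1$, take $v_k=v$ and set $\hat G_{k+1}=\hat G_0$.
- **(A) Adaptation.** Otherwise, take a unit vector $v_k$ and a number $\lambda_k\ge0$ with $\hat G_kv_k=\lambda_ks_k$. After the next sample, set
$$\hat G_{k+1}=\hat G_k+\mu_k(s_k-s_{k+1})v_k',\qquad \mu_k=\frac{\kappa}{\max\{\kappa,\lambda_k\}}.$$

Step (A) is always possible. The $m\times(m+1)$ matrix $[\hat G_k,\,-s_k]$ has a nonzero null vector $(v,\lambda)$. Since (R) does not apply, $s_k\ne0$, so $v\ne0$ and we may normalize. Moreover $\lambda_k<1$, because otherwise $v_k/\lambda_k$ would qualify in (R).

If $\hat G_k$ is invertible, (A) is the unit vector law $u_1=\rho\hat G_k^{-1}s_k/\|\hat G_k^{-1}s_k\|$. If $s_k$ lies outside the range of $\hat G_k$, the law probes an input direction that the estimate predicts to have no effect.

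### 3.2 Accuracy analysis

Put $w_k=-G^{-1}s_k$ and $X_k=G^{-1}\hat G_k$. Let $\delta_k$ be the mean of $(d+d_0+\mathcal Lw)/\rho$ over the $k$th interval. By (1) and (2),

$$w_{k+1}=w_k+\xi_k,\qquad \xi_k=v_k+\delta_k,\qquad w_0=0,\qquad \|X_0-I\|_F^2\le m_N. \tag{4}$$

The two kinds of step satisfy

$$\begin{aligned}
\text{(R)}:&\quad \|w_k\|\le\|X_k\|, && X_{k+1}=X_0,\\
\text{(A)}:&\quad X_kv_k=-\lambda_kw_k, && X_{k+1}=X_k+\mu_k\xi_kv_k'.
\end{aligned} \tag{5}$$

The matrix $G$ no longer appears, which is why its conditioning will not matter.

Fix $\gamma\in(0,1/\sqrt2]$ and let $\theta=\sqrt{1-\gamma^2}$. In Lemma 2 and Propositions 3 and 4, the $\delta_k$ are arbitrary vectors with $\|\delta_k\|\le\theta$. In particular, $\|\xi_k\|\le2$. Define

$$\Sigma_k=X_kX_k'+\kappa w_kw_k',\qquad Q_k=\|\xi_k\|^2+\gamma^2.$$

The index $k$ is omitted within a single step.

**Lemma 2.** *At a step (A), with $\omega=(1-\lambda/\kappa)_+\in[0,1]$,*

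$$\Sigma_{k+1}-\Sigma_k\preceq\mu\big[\omega\kappa(w\xi'+\xi w')+(1+\kappa)\xi\xi'\big],\qquad 2\operatorname{tr}(X_{k+1}-X_k)\ge\mu Q.$$

*Proof.* Since $Xv=-\lambda w$ and $\|v\|=1$,

$$\Sigma_{k+1}-\Sigma_k=(\kappa-\mu\lambda)(w\xi'+\xi w')+(\mu^2+\kappa)\xi\xi'.$$

The definition of $\mu$ gives $\kappa-\mu\lambda=\mu\omega\kappa$. Since $\lambda<1$, we have $\kappa\le\mu\le1$, and hence $\mu^2+\kappa\le\mu(1+\kappa)$. Finally, $\operatorname{tr}(X_{k+1}-X_k)=\mu v'\xi$, and $2v'\xi=\|\xi\|^2+1-\|\delta\|^2\ge Q$. ∎

The weight $\mu$ thus cancels the cross terms exactly whenever $\mu<1$, while the trace of $X$ increases at every step (A). A quadratic potential already gives the right order of magnitude.

**Proposition 3.** *If $\kappa=\gamma^2/(5m)$, then $\|w_k\|\le7m/\gamma$ for all $k$.*

*Proof.* Let

$$\Phi_k=\|X_k-2I\|_F^2+\kappa\|w_k\|^2=\operatorname{tr}\Sigma_k-4\operatorname{tr}X_k+4m.$$

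By (4), $\Phi_0\le4m$. We show by induction that $\Phi_k\le9m$, using $\kappa\le1/(10m)$.

At a step (A), Lemma 2 gives

$$\frac{\Phi_{k+1}-\Phi_k}{\mu}\le2\kappa\|w\|\|\xi\|-(1-\kappa)\|\xi\|^2-2\gamma^2\le\frac{\kappa^2\|w\|^2}{1-\kappa}-2\gamma^2.$$

The right side is nonpositive, because $\kappa^2\|w\|^2\le9m\kappa=9\gamma^2/5$ and $1-\kappa\ge9/10$.

At a step (R), $\|w_{k+1}\|\le\|X_k\|+2\le4+3\sqrt m\le7\sqrt m$. Hence $\Phi_{k+1}\le4m+4.9\le9m$.

It follows that $\|w_k\|^2\le9m/\kappa=45m^2/\gamma^2$. ∎

The sharp constant requires a further observation. The part of the disturbance that pushes the error outwards is not also available to corrupt the estimate in the other directions. To capture this, we use a potential that is quadratic in small singular values and linear in large ones.

**Proposition 4.** *If $\kappa=\gamma^2/(16\sqrt m)$, then for all $k$*

$$\|w_k\|\le\frac{m_N+250m^{3/4}}{2\gamma}.$$

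*Proof.* Set

$$\eta=\tfrac14m^{-1/4},\qquad \beta=1+4\eta\le2,\qquad W_*=\frac1{\gamma\eta^3},$$

so that $\kappa=\gamma^2\eta^2$. Let $f(s)=\beta^2+s$ for $0\le s\le\beta^2$, and $f(s)=2\beta\sqrt s$ for $s\ge\beta^2$. This function is concave, with derivative $h(s)=\min\{1,\beta/\sqrt s\}$, and $2\beta\sqrt s\le f(s)\le\beta^2+s$. Define

$$W_k=\sqrt{W_*^2+\operatorname{tr}\Sigma_k/\kappa},\qquad \Psi_k=\operatorname{tr}f(\Sigma_k)-2\beta\operatorname{tr}X_k+2\gamma W_k.$$

Since $\operatorname{tr}\Sigma^{1/2}\ge\operatorname{tr}(XX')^{1/2}\ge\operatorname{tr}X$, we have $\Psi_k\ge2\gamma W_k$. Therefore

$$\|w_k\|\le W_k\le\frac{\Psi_k}{2\gamma},\qquad \|X_k\|_F\le\gamma\eta W_k\le\frac{\eta\Psi_k}{2}. \tag{6}$$

It suffices to prove by induction that $\Psi_k\le m_N+250m^{3/4}$. We use the following consequence of Jensen's inequality: for $S\succeq0$ and any orthonormal basis $(b_i)$,

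$$\operatorname{tr}f(S)\le\sum_if(b_i'Sb_i). \tag{7}$$

*Adaptation steps.* Let $H=h(\Sigma_k)$. Apply (7) to $\Sigma_{k+1}$ in an eigenbasis of $\Sigma_k$, and bound $f$ by its tangents. This gives

$$\operatorname{tr}f(\Sigma_{k+1})-\operatorname{tr}f(\Sigma_k)\le\operatorname{tr}\big(H(\Sigma_{k+1}-\Sigma_k)\big).$$

By concavity of the square root, $W_{k+1}-W_k\le\operatorname{tr}(\Sigma_{k+1}-\Sigma_k)/(2\kappa W_k)$. Also $\gamma/(\kappa W_k)\le\eta$. With $z=\omega w/W_k$, Lemma 2 therefore yields

$$\frac{\Psi_{k+1}-\Psi_k}{\mu}\le2\omega\kappa w'H\xi+(1+\kappa)\xi'H\xi+2\gamma z'\xi+(1+\kappa)\eta\|\xi\|^2-\beta Q. \tag{8}$$

We have $0\preceq H\preceq I$ and $\kappa Hww'H\preceq H\Sigma_kH\preceq\beta^2I$. Thus $\kappa\|Hw\|\le\beta\gamma\eta$ and $\|Hz\|\le\beta\eta^2$. Since $2\gamma\|\xi\|\le Q$,

$$2\omega\kappa w'H\xi\le\beta\eta Q,\qquad 2\gamma z'H\xi\le\beta\eta^2Q.$$

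Because $\|z\|\le1$ and $0\preceq I-H\preceq I$,

$$\xi'H\xi+2\gamma z'(I-H)\xi\le\xi'H\xi+\xi'(I-H)\xi+\gamma^2z'(I-H)z\le Q.$$

The remaining positive terms in (8) sum to at most $[\kappa+(1+\kappa)\eta]Q$. Using $\kappa\le\eta^2/2$ and $\eta\le1/4$, the right side of (8) is at most

$$Q\big[(1+\kappa)(1+\eta)-\beta(1-\eta-\eta^2)\big]\le-Q\eta\big(2-\tfrac{11}2\eta-\tfrac92\eta^2\big)\le0.$$

*Initial value and resets.* Consider a state $(X_0,w)$ with $w$ arbitrary. For $a,b\ge0$, concavity gives

$$f(a+b)\le f(a)+f(b)-f(0)\le\beta^2+a+2\beta\sqrt b.$$

Apply (7) in a basis whose first vector is parallel to $w$. Then

$$\Psi\le\|X_0-\beta I\|_F^2+2\beta\gamma\eta\|w\|+2\gamma\Big(W_*+\frac{\|X_0\|_F}{\gamma\eta}+\|w\|\Big).$$

By (4), $\|X_0-\beta I\|_F^2\le(\sqrt{m_N}+m^{1/4})^2\le m_N+3m^{3/4}$, and $2\|X_0\|_F/\eta\le16m^{3/4}$. Also $2\gamma W_*=128m^{3/4}$ and $2\gamma(1+\beta\eta)\le3$. Hence

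$$\Psi\le m_N+147m^{3/4}+3\|w\|. \tag{9}$$

Taking $w=0$ starts the induction. At a step (R), the induction hypothesis gives $\Psi_k\le251m$. By (5) and (6),

$$3\|w_{k+1}\|\le\tfrac32\eta\Psi_k+6\le101m^{3/4}.$$

Thus (9) gives $\Psi_{k+1}\le m_N+248m^{3/4}$. ∎

We now return to the continuous-time loop, including its behavior between samples.

**Theorem 5.** *Let $\mathcal A_1$–$\mathcal A_3$ hold, and fix $\gamma\in(0,1/\sqrt2]$. Run Algorithm 1 with the value of $\kappa$ in Proposition 3 or Proposition 4, and let $b$ be the corresponding bound on $\|w_k\|$. If*

$$D+L\rho\tau b<\rho\sqrt{1-\gamma^2}, \tag{10}$$

*then, for all $t\ge0$,*

$$\frac{\|y(t)-y_{\rm o}(t)\|}{\|G\|}\le\|G^{-1}\sigma(t)\|\le\rho\tau b.$$

*Proof.* Only the second inequality needs proof. Suppose it fails. By continuity and (10), $\|w\|$ attains a value $E>\rho\tau b$ with $D+LE\le\theta\rho$. Write the first such time as $t^*=(k+c)\tau$, with $c\in(0,1]$.

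By causality of $\mathcal L$, the signal $(d+d_0+\mathcal Lw)/\rho$ has norm at most $\theta$ on $[0,t^*]$. The same bound holds for $\delta_0,\dots,\delta_{k-1}$, and for the mean $\tilde\delta$ of this signal over $[k\tau,t^*]$. The proposition, applied to $\delta_0,\dots,\delta_{k-1},\tilde\delta$, bounds both $\|w_k\|$ and $\|w_k+v_k+\tilde\delta\|$ by $b$. But

$$\frac{w(t^*)}{\rho\tau}=(1-c)w_k+c(w_k+v_k+\tilde\delta),$$

so $E\le\rho\tau b$, a contradiction. ∎

## 4 Optimality of the Proposed Law

The lower bounds use the loops $\dot y=G(u_1+d)$ with $y(0)=0$, $r=0$ and $\hat R_0=0$. For these, $\sigma=-y$, $d_0=0$ and $\mathcal L=0$, so $\mathcal A_3$ holds for every $L\ge0$.

In this section, $v_k$ and $\delta_k$ denote the means of $u_1$ and $d$ over the $k$th interval. The output increment over that interval is $\tau G(v_k+\delta_k)$. We first report increments to the design, and afterwards exhibit a plant and a disturbance that generate them. Since the design is deterministic, it behaves identically on that plant.

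We need a standard fact about random projections.

**Lemma 6.** *There is an absolute constant $C_0$ with the following property. Given $J\ge1$ vectors in the unit ball of $\mathbb R^n$ and $1\le j\le n$, some $j$-dimensional subspace receives from each of them an orthogonal projection of norm at most*

$$\frac{\sqrt j+C_0\sqrt{\log(2J)}}{\sqrt n}.$$

*Proof.* For a uniformly random $j$-dimensional subspace, the projection of a fixed unit vector exceeds $(\sqrt j+t)/\sqrt n$ in norm with probability at most $2e^{-ct^2}$, where $c>0$ is absolute [19, Lemma 5.3.2]. Take $t^2=2\log(2J)/c$ and use a union bound. ∎

### 4.1 Arbitrary input authority

**Proposition 7.** *Let $N=0$, and let $m$ and $U$ be arbitrary. For every design there are an orthogonal $G$ and a disturbance, constant of norm $D$ on $[0,m\tau]$, such that $\|y(m\tau)\|\ge mD\tau$.*

*Proof.* For $k=0,\dots,m-2$, after receiving $v_k$, extend the orthonormal list $b_1,\dots,b_k$ by a vector $b_{k+1}$ such that $v_k\in\operatorname{span}(b_1,\dots,b_{k+1})$. Report the increment

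$$\tau\,(b_1'v_k,\dots,b_{k+1}'v_k,0,\dots,0,D)'.$$

After receiving $v_{m-1}$, complete the basis with $b_m$, choosing its sign so that $b_m'v_{m-1}\ge0$. The matrix $G$ with rows $b_i'$ and the disturbance $d=Db_m$ reproduce all reports. The last coordinate of $y(m\tau)$ is at least $mD\tau$. ∎

### 4.2 Limited input authority

When $U<\sqrt2D$, the disturbance can hide a direction for longer than $m$ steps. The construction packs $q$ nearly orthogonal inputs into $p<q$ output coordinates, and lets the disturbance absorb the resulting distortion.

**Proposition 8.** *Let $N=0$, $D<U<\sqrt2D$ and $0<\Gamma_0<\Gamma$. For all $m$ beyond a threshold depending only on $U$, $D$ and $\Gamma_0$, the following holds. For every design there are a matrix $G$ with $\|G\|=1$ and $\|G^{-1}\|\le m$, and a smooth disturbance bounded by $D$, such that $\sup_t\|y(t)\|\ge\Gamma_0m\tau$.*

*Proof.* Scale so that $U=1$, and put $\gamma=\sqrt{1-D^2}$. Then $2\gamma^2<1$ and $\Gamma=1/(2\gamma)$. Choose a rational $g=p/q\in(2\gamma^2,1)$ with $\gamma/g>\Gamma_0$. Since $1-g+\gamma^2<D^2$, there is $\varepsilon\in(0,1)$ such that

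$$\frac{(1-\varepsilon)\gamma}{g}>\Gamma_0,\qquad D_1:=\sqrt{(1-g)(1+q\varepsilon)+\gamma^2+2\varepsilon}+\varepsilon<D. \tag{11}$$

Every real vector majorized by a given spectrum is the diagonal of a real symmetric matrix with that spectrum [20]. Hence there is a rank-$p$ orthogonal projection $\Pi$ on $\mathbb R^q$ whose diagonal entries all equal $g$. Write $\Pi=F'F$, where $F\in\mathbb R^{p\times q}$ and $FF'=I$. Put

$$T=\lfloor(1-\varepsilon)m/g\rfloor,\qquad \ell=\lceil\sqrt m\rceil.$$

*Step 1: the reports.* Maintain an orthonormal list of *disclosed* vectors, each of which owns one coordinate of $\mathbb R^{m-1}$. Maintain also $\ell$ *open groups* of unit vectors, each of which owns $p$ further coordinates. The list and the groups are initially empty. A group that reaches $q$ members is closed, keeps its coordinates, and is replaced by an empty group with fresh coordinates.

For $k<T$, on receiving $v_k$, form $a_k\in\mathbb R^{m-1}$ as follows. Put $b'v_k$ in the coordinate of each disclosed vector $b$. If the component of $v_k$ orthogonal to these vectors is nonzero, write it as $cz$, with $\|z\|=1$ and $0<c\le1$, and distinguish two cases.

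- Some open group has $|z'z^*|\le\varepsilon$ for all its members $z^*$. Append $z$ to one such group. If $z$ is its $j$th member, put $cFe_j$ in the group's coordinates.
- No open group has this property. Disclose $z$, and put $c$ in its new coordinate.

All other entries are zero, so $\|a_k\|\le1$. Report the increment $\tau(\varepsilon a_k',\gamma)'$.

*Step 2: there are enough coordinates.* Each disclosed vector has an inner product exceeding $\varepsilon$ in absolute value with at least $\ell$ group members. By Bessel's inequality, each member has this property with at most $\varepsilon^{-2}$ disclosed vectors. There are at most $T$ members in total, so there are at most $T/(\ell\varepsilon^2)$ disclosures.

At most $T/q+\ell$ groups are created. At every stage, the number of coordinates required is therefore at most

$$gT+p\ell+\frac{T}{\ell\varepsilon^2}\le(1-\varepsilon)m+O(\sqrt m).$$

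For large $m$, this is at most $(1-\varepsilon/2)m\le m-1$.

*Step 3: a linear decoder.* After all $T$ reports, define $Z:\mathbb R^{m-1}\to\mathbb R^m$ blockwise. The coordinate of a disclosed vector is mapped to that vector, and unused coordinates are mapped to zero. On the coordinates of a group, $Z$ acts as $YF'$. Here $Y\in\mathbb R^{m\times q}$ has the group's members as columns, padded with zeros if the group is incomplete.

Gershgorin's theorem gives $\|Y\|^2\le1+q\varepsilon$. If $v_k$ supplied the $j$th member of a group, then $Za_k-v_k=cY(\Pi-I)e_j$. Otherwise $Za_k=v_k$. Since $\|(\Pi-I)e_j\|^2=1-g$,

$$\|Za_k-v_k\|^2\le(1-g)(1+q\varepsilon). \tag{12}$$

Moreover, every column of $Z$ has norm at most $\sqrt{1+q\varepsilon}$, so $\|Z\|=O(\sqrt m)$.

*Step 4: the plant.* The orthogonal complement of the range of $Z$ has dimension at least $\varepsilon m/2$. Apply Lemma 6 there, with $j=1$, to the projections of the $v_k$. For large $m$, this gives a unit vector $\nu$ with

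$$\nu'Z=0,\qquad |\nu'v_k|\le\varepsilon\quad(k<T).$$

Take a polar decomposition $Z=OS$, where $S\succeq0$ and $O$ is an isometry from $\mathbb R^{m-1}$ onto $\nu^\perp$. Define

$$G=\big[\,O(I+S/\varepsilon),\ \ \nu\,\big]^{-1}.$$

Then $\|G\|=1$, and $\|G^{-1}\|\le1+\|Z\|/\varepsilon\le m$ for large $m$. The reports are generated by the mean disturbances

$$\delta_k=Za_k-v_k+\gamma\nu+\varepsilon Oa_k.$$

Since $\nu'Z=0$,

$$\|Za_k-v_k+\gamma\nu\|^2=\|Za_k-v_k\|^2+\gamma^2-2\gamma\nu'v_k.$$

By (11) and (12), $\|\delta_k\|\le D_1$. Choose a smooth function $\phi$, compactly supported in $(0,1)$, with integral one and $0\le\phi\le D/D_1$. The disturbance $d(t)=\sum_{k<T}\phi(t/\tau-k)\delta_k$ has the required means and is bounded by $D$.

The last coordinate of $y(T\tau)$ is $T\gamma\tau$. By (11), this is at least $\Gamma_0m\tau$ for large $m$. ∎

### 4.3 The value of the experiments

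**Theorem 9.** *Consider Problem 1, with $m_N$ and $\Gamma$ as in (3).*

*(i) Fix $U>D>0$ and $\alpha\in(0,1)$. Along any sequence with $m\to\infty$, $\log(N+1)=o(m)$ and $m\tau L\to0$,*

$$\frac{\mathcal E}{\Gamma\,m_N\,\tau}\longrightarrow1.$$

*(ii) For every $m\ge1$, if $N=0$, $U\ge\sqrt2D$ and $m\tau L\le1/300$, then*

$$mD\tau\le\mathcal E\le15\,mD\tau.$$

*Proof. Upper bound in (i).* Take $\rho=\min\{U,\sqrt2D\}$, and fix $0<\gamma<\sqrt{1-D^2/\rho^2}$. With the tuning of Proposition 4, condition (10) eventually holds, because $m\tau L\to0$. Since $m_N\ge\alpha^2m$, Theorem 5 gives

$$\limsup\frac{\mathcal E}{m_N\tau}\le\frac{\rho}{2\gamma}.$$

As $\gamma\uparrow\sqrt{1-D^2/\rho^2}$, the right side tends to $\Gamma$.

*Lower bound in (i).* Fix a design and $0<\Gamma_0<\Gamma$. Answer every experiment by $\dot y^{[i]}=m^{-2}u^{[i]}$. Afterwards, choose a subspace $\mathcal S$ of dimension $n=\min\{N,m\}$ that contains all experimental inputs. Let

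$$\alpha_1=\frac{\alpha}{1+1/m},\qquad j=\Big\lfloor\big(\alpha_1\sqrt n-C_0\sqrt{\log(2N)}\big)_+^2\Big\rfloor,$$

with $j=0$ if $N=0$. There is a $j$-dimensional subspace $\mathcal S_1\subseteq\mathcal S$ on which every $u^{[i]}$ has a projection of norm at most $\alpha_1V$. This is trivial if $j=0$, and follows from Lemma 6 otherwise.

Put $\mathcal H=\mathcal S^\perp\oplus\mathcal S_1$, and let $P$ be the orthogonal projection onto $\mathcal H$. Then $\|Pu^{[i]}\|\le\alpha_1V$. Using $(a-b)_+^2\ge a^2-2ab$ for $a,b\ge0$, we obtain

$$\dim\mathcal H=m-n+j\ge m_N-3-2C_0\sqrt{m\log(2N+2)}=m_N-o(m).$$

Let $G_{\mathcal H}$ be any operator on $\mathcal H$ with $\|G_{\mathcal H}\|=1$ and $\|G_{\mathcal H}^{-1}\|\le m$. Extend it to $G$ by $m^{-2}I$ on $\mathcal H^\perp$, so that $\|G\|=1$. Every such $G$ is consistent with the experiments, because the required disturbances satisfy

$$\|d^{[i]}\|=\big\|(m^{-2}G_{\mathcal H}^{-1}-I)Pu^{[i]}\big\|\le(1+1/m)\alpha_1V=\bar d.$$

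In closed loop, use disturbances with values in $\mathcal H$. The output component in $\mathcal H^\perp$ is then $m^{-2}\int(I-P)u_1$, a fixed function of the past inputs. The design therefore induces a deterministic design on $\mathcal H$, with input $Pu_1$ bounded by $U$ and with no experiments.

Apply Proposition 7 to the induced design if $U\ge\sqrt2D$, and Proposition 8 otherwise. For large $m$, either one supplies an admissible $G_{\mathcal H}$ and an error of at least $\Gamma_0\tau\dim\mathcal H$. The estimates are uniform over designs, so letting $\Gamma_0\uparrow\Gamma$ proves (i).

*Part (ii).* The lower bound is Proposition 7. For the upper bound, use Proposition 3 with $\rho=\sqrt2D$ and $\gamma=2/3$. Then $\rho\tau b<15mD\tau$, and

$$D+L\rho\tau b\le1.05D<\frac{\sqrt{10}}3D=\rho\sqrt{1-\gamma^2}.$$

Hence Theorem 5 applies. ∎

*Remark 2 (Relation to the fixed-gain design).* For large $m$, the data in this proof are consistent with both signs of $\det G$. No fixed $K$ then makes $GK$ positive definite for all consistent plants, as the design in [1] requires. Algorithm 1 keeps its guarantee on the same data. The closed-loop disturbances in the lower bounds can be taken smooth and compactly supported, so they meet the regularity assumption of [1]. ▽

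## 5 Design Practices and Scope

**Tuning.** Algorithm 1 stores two $m\times m$ matrices. The parameters $\rho$ and $\kappa$ are chosen from $m$, $D$ and $U$. The plant enters only through the sampling requirement (10). The constant 250 has not been optimized, and Proposition 3 gives the better bound unless $m$ is very large.

**Integral action.** Integrators in $\hat R_0$, as in the examples of [1], generally violate $\mathcal A_3$. Feeding $\hat R_0$ with $r-y_{\rm o}$ removes it from $\mathcal L$ and leaves $d_0$ unchanged. Alternatively, the proof of Theorem 5 applies on any finite horizon, with $L$ the gain on that horizon. No stability assumption is then needed.

**Measurement noise.** Suppose the samples have errors $n_k$, with $n_0=0$ and $\|G^{-1}n_k\|\le\bar n\tau$. The measured sequence still obeys (4) and (5), with the bound on $\delta_k$ enlarged by $2\bar n/\rho$. Propositions 3 and 4 apply to it if the enlarged bound is at most $\theta$. The tolerance to output noise therefore does depend on $\|G^{-1}\|$.

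**Squareness.** The linear bound does not extend to all gains of full row rank. Consider $\dot y=\nu'(u_1+d)$ with one output, an unknown unit vector $\nu\in\mathbb R^m$, and $N=0$. Report the increment $D\tau/3$ for $T$ steps. Lemma 6 gives $\nu$ with $|\nu'v_k|\le D/3$ for all $k<T$, provided that

$$U\big(1+C_0\sqrt{\log(2T)}\big)\le D\sqrt m/3.$$

The disturbances $\delta_k=(D/3-\nu'v_k)\nu$ generate these reports. For fixed $U/D$, the error $TD\tau/3$ can thus be exponential in $m$.

## 6 Conclusions

This paper has determined, to leading order in the number of inputs, the best worst-case accuracy of deterministic sampled ISMC with an unknown invertible gain. The result assumes exact samples, stable sliding dynamics, fast sampling and subexponentially many experiments. It rests on three components:

1. a law whose error is linear in $m$ for every $U>D$ (Theorem 5);
2. lower bounds for the two regimes of input authority (Propositions 7 and 8);
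3. the exact leading-order effect of the experiments of [1] (Theorem 9).

The criterion is the peak error over all time, so the lower bounds do not exclude a smaller steady-state error. The exact optimum for small $m$ and the performance of randomized designs are not settled here.
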